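# KLFCM with Covariance Shrinkage—Convergence and Parameter Analysis for Skewed Common-Covariance Gaussian Mixtures with About $s^{3/2}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** KLFCM is a fuzzy clustering algorithm that equals EM for Gaussian mixtures when its fuzzifier $\lambda$ is 2. It is said to self-anneal if it finds the clusters from a start at which they almost coincide. We study KLFCM with each cluster covariance shrunk toward the pooled covariance. For $n$ points in dimension $s$, we give the individual covariance the weight $s^{-1/2}$ and set $\lambda=2+s^{3/2}/n$. The data come from a Gaussian mixture with an arbitrary unknown common covariance, fixed weights and fixed Mahalanobis distances. We let $s\to\infty$, with $n\ge s^{3/2}\log^3 s$ and $n$ polynomial in $s$. For two components with unequal weights and any positive separation, we prove that one run from a polynomially small random perturbation of the coincident result reaches the Bayes error in $O(\sqrt s\log s)$ iterations. For any number of components with affinely independent means, except two of equal weight, the leading eigenvectors of the Jacobian matrix recover the whole discriminant subspace. The exponent $3/2$ is optimal for low-degree polynomial tests.

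**Keywords:** KLFCM clustering algorithm; Jacobian matrix; self-annealing; covariance shrinkage; sample complexity

**MSC:** 62H30; 68T10

## 1. Introduction

Fuzzy c-means with K-L regularization (KLFCM) [1] alternates between fitting Gaussian clusters and updating fuzzy memberships. It is the EM algorithm [2] when $\lambda=2$, and tempered EM [3] otherwise. The uniform membership matrix is always a fixed point, called the coincident clustering result. The idea of linearizing at such a point goes back to deterministic annealing [4].

Yu et al. [5] and Chaomurilige [6] computed the Jacobian matrix at this point and showed that its spectral radius $r^*$ is at least 1. The paper [6] recommends choosing $\lambda$ so that $r^*>1$, observes self-annealing in experiments, and asks for parameter choices under which the output reflects the structure of the data. Instability alone does not ensure this, because sampling noise may determine the direction of escape.

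Global convergence of EM and gradient EM has been proved mainly with known covariance. There are results for two components [7–9], for over-parameterized fits of well-separated mixtures [10], and for univariate mixtures [11]. With an arbitrary unknown covariance, second moments no longer reveal the clusters. Polynomial-time methods exist [12], but the guarantees at fixed separation surveyed by Davis, Díaz and Wang [13] need at least order $s^2$ samples. For two equally weighted components, they attain $s^2$ up to logarithms and conjecture that no efficient method does substantially better. In high dimension, an iterative method can also be trapped by the influence of each point on its own cluster, as shown for $k$-means in [14].

The Jacobian matrix of [6] has a block for the centers, a block for the covariances, and a third-moment block that couples them. We show that shrinking the covariances suppresses the noise of the covariance block and keeps the signal of the coupling block. A small shift of $\lambda$ then cancels the influence of each point on itself.

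Our contributions concern common-covariance Gaussian mixtures with fixed weights and fixed Mahalanobis distances, as $s\to\infty$. The first three assume $s^{3/2}\log^3s\le n\le s^{O(1)}$.

- We determine the leading eigenvalues and eigenvectors of the Jacobian matrix of KLFCM with shrinkage (Theorem 2). This gives a parameter rule that depends only on $n$ and $s$.
- For affinely independent means, these eigenvectors recover the discriminant subspace, unless there are exactly two components of equal weight (Corollary 1).
- For two components with unequal weights and any positive separation, the nonlinear iteration self-anneals to the Bayes classifier from a polynomially small random perturbation of the coincident result (Theorem 3). It uses no spectral initialization, sample splitting or temperature schedule.
- Polynomials of degree $D$ cannot detect the mixture when $n=o((s/D)^{3/2})$ (Theorem 4).

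To our knowledge, Theorem 3 is the first guarantee for an EM-type algorithm from an uninformative start, with arbitrary unknown covariance and $n=o(s^2)$.

Several ingredients come from earlier work. The shrinkage is that of regularized discriminant analysis [15]. Third moments were used to find the discriminant direction in fixed dimension by Loperfido [16]. The exponent $3/2$, obtained by centering an unfolded third-order tensor, is familiar from tensor PCA [17] and non-Gaussian component analysis [18]. Theorem 4 adapts the calculations of [18,19].

Section 2 describes the algorithm and the model, and Section 3 contains the proofs. Sections 4–6 give examples, a discussion and conclusions.

## 2. The KLFCM Clustering Algorithm with Shrinkage

Let $x_1,\dots,x_n\in\mathbb R^s$, and let $U=[u_{ik}]_{c\times n}$ be a membership matrix with positive entries. Put
$$
\alpha_i=\frac1n\sum_k u_{ik},\qquad v_i=\frac{\sum_k u_{ik}x_k}{n\alpha_i},\qquad F_i=\frac{\sum_k u_{ik}(x_k-v_i)(x_k-v_i)^T}{n\alpha_i}.\tag{1}
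$$
For $\rho\in[0,1]$, the pooled and shrunken covariances are
$$
W=\sum_i\alpha_iF_i,\qquad G_i=(1-\rho)W+\rho F_i.\tag{2}
$$
The new memberships are
$$
u_{ik}'=\frac{\alpha_ie^{-\ell_i(x_k)/\lambda}}{\sum_j\alpha_je^{-\ell_j(x_k)/\lambda}},\qquad \ell_i(x)=\log\det G_i+(x-v_i)^TG_i^{-1}(x-v_i).\tag{3}
$$
The case $\rho=1$ is KLFCM. The case $\rho=0$, $\lambda=2$ is EM with a common covariance. Our parameter rule is
$$
\rho=s^{-1/2},\qquad \lambda=2+\varepsilon,\qquad \varepsilon=s^{3/2}/n.\tag{4}
$$

**Algorithm 1:** KLFCM with shrinkage.

- Step 1: Choose $\rho,\lambda$ by (4) and a small $\delta>0$. Set $u^{(0)}_{ik}\propto\exp(\delta\zeta_{ik})$, with independent standard normal $\zeta_{ik}$.
- Step 2: Compute (1) and (2).
- Step 3: Update the memberships by (3).
- Step 4: Repeat Steps 2 and 3 for a prescribed number of iterations.

**The model.** The data are independent draws from $\sum_{j=1}^q\pi_jN(\mu_j,\Sigma)$, where $\Sigma\succ0$ is arbitrary. The weights $\pi_j>0$ and the Mahalanobis distances between the means are fixed. Except in Theorems 1 and 4, we assume
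$$
s\to\infty,\qquad s^{3/2}\log^3s\le n\le s^{A}\quad\text{for a fixed }A.\tag{5}
$$
With $\gamma=s^2/n$, we then have
$$
\rho\gamma=\varepsilon,\qquad s/n=\rho\varepsilon,\qquad \varepsilon\log^2s\to0.
$$

Invertible affine maps of the data do not change the memberships. We may therefore take the observations to be $X_k=(Y_k,N_k)$. Here $Y\in\mathbb R^m$, with $m\le q-1$, is a fixed Gaussian mixture with mean 0 and covariance $I$, whose means span $\mathbb R^m$. The vector $N\sim N(0,I_{s-m})$ is independent of $Y$ and of the label. Define the skewness matrix
$$
M_{ij}=\sum_{l,l'}\mathbb E[X^{(i)}X^{(l)}X^{(l')}]\;\mathbb E[X^{(j)}X^{(l)}X^{(l')}].
$$
It vanishes outside its leading $m\times m$ block. Let $\nu_1\ge\dots\ge\nu_s\ge0$ be its eigenvalues.

Write $\mathbb E_n$ for the sample average. Let $y_k$ be the $Y_k$ centered and multiplied by the inverse square root of their sample covariance. Let $N'_k$ be the least-squares residuals of $N_k$ on $(1,y_k)$, and let $S=\mathbb E_nN'N'^T$. From now on,
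$$
x_k=(y_k,S^{-1/2}N'_k),\qquad\text{so that}\quad\mathbb E_nx=0,\quad\mathbb E_nxx^T=I.
$$

**Notation.** Vectors $f\in\mathbb R^n$ are functions on the sample, with $\langle f,g\rangle=\mathbb E_n[fg]$ and norm $\|f\|$. The orthogonal projections onto the constants and onto the functions $\theta\cdot x$ are $\Pi_0$ and $\Pi_1$. We put $f^\parallel=(\Pi_0+\Pi_1)f$ and $f^\perp=f-f^\parallel$. Matrices carry the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. Positive constants $C,c_0$ do not depend on $s$, $n$ or $\Sigma$. "With high probability" means with probability tending to one.

## 3. Convergence and Parameter Analysis Based on the Jacobian Matrix

### 3.1. The Jacobian Matrix at the Coincident Result

Define $Qf=\mathbb E_n[f\,(xx^T-I)]$ and $K=Q^*Q$. Thus $(Q^*B)_k=\langle B,x_kx_k^T-I\rangle_F$ and $K\mathbf 1=0$.

**Theorem 1.** *For any whitened data set, $\rho\in[0,1]$ and $\lambda>0$, the Jacobian matrix of (1)–(3) at $U=[c^{-1}]_{c\times n}$ consists of $c-1$ copies of*
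$$
\mathcal J=\Pi_0+\lambda^{-1}(2\Pi_1+\rho K).
$$

**Proof.** Let $u_i=(1+f_i)/c$ with $\sum_if_i=0$. To first order,
$$
c\alpha_i=1+\mathbb E_nf_i,\qquad v_i=\mathbb E_n[f_ix],\qquad W=I,\qquad G_i=I+\rho Qf_i.
$$
Hence $\ell_i=|x|^2-2\Pi_1f_i-\rho Kf_i$, and $\log\alpha_i-\ell_i/\lambda$ changes by $\mathcal Jf_i$. These changes sum to zero over $i$, so $u_i'=(1+\mathcal Jf_i)/c$ to first order. □

For $\rho=1$ this is Theorem 2 of [6].

### 3.2. The Spectrum of the Jacobian Matrix

We use two published estimates.

**(T1)** [20, Theorem I]. For independent centered $d_1\times d_2$ random matrices $S_k$, and $d=d_1+d_2$,
$$
\mathbb E\Big\|\sum S_k\Big\|\le C\sqrt{v\log d}+C\log d\,\big(\mathbb E\max_k\|S_k\|^2\big)^{1/2},
$$
where $v=\max(\|\sum\mathbb ES_kS_k^T\|,\|\sum\mathbb ES_k^TS_k\|)$.

**(T2)** [21, Theorem 3.2]. Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be independent and centered, with one-dimensional marginals of bounded sub-exponential norm. Suppose $0<\vartheta<1/4$ and $n\log^2(2/\vartheta)\le\vartheta^2d$. Then the off-diagonal part of their Gram matrix has norm at most $C\vartheta d$, except with probability $e^{-c_0\sqrt n}+\mathbb P(\max|\xi_k|\ge2\sqrt d)$.

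We also use standard facts from [22]. The vector $X$ is sub-Gaussian. The matrix $\xi=XX^T-I$, regarded as a vector in $\mathbb R^{s^2}$, has sub-exponential marginals. Both have bounded constants. With high probability,
$$
\max_k\big||X_k|^2-s\big|\le C\sqrt{s\log n},\qquad \|\mathbb E_n(1,X)(1,X)^T-I\|\le C\sqrt{s/n}.\tag{6}
$$
In particular, the matrix taking $(1,X_k)$ to $(1,x_k)$ is $I+O(\sqrt{s/n})$.

Let $\mathcal F$ be the set of affine functions $f$ of $X$ with $\mathbb Ef^2\le4$. Put
$$
\psi(t)=t-2\tanh(t/2).
$$
Then $\psi'(t)=\tanh^2(t/2)$ and $|\psi(t)|\le\min(|t|,|t|^3)$.

**Lemma 1.** *Fix $R$. With high probability, the following hold uniformly over $f,g\in\mathcal F$ and $0<r\le R$, where $\omega^2=\rho+r^2$.*

*(a) $\mathbb E_n[hg^2]\le C(\rho+\sqrt{\mathbb E_nh})$ for all $h\in[0,1]^n$.*

*(b) $\mathbb E_n|f|^3\le C$ and $\mathbb E_n\min(r^2f^2,r^4f^4)\le C\omega^2r^2$.*

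*(c) $(\mathbb E_n-\mathbb E)[\psi(rf)g]=o(\omega^2r)$.*

**Proof.** The norm bound for sub-Gaussian matrices and a union bound over index sets $I$ give
$$
\sum_{k\in I}g(X_k)^2\le C\big(s+|I|\log(en/|I|)\big)\quad\text{for all }I\text{ and all }g\in\mathcal F.\tag{7}
$$
For a given $\mathbb E_nh$, the left side of (a) is largest when $h$ is concentrated on the largest values of $g^2$. Thus (7) gives (a).

Let $L$ be a large multiple of $\sqrt{\log n}$, let $\bar f$ be $f$ clipped to $[-L,L]$, and let $I_f=\{k:|f(X_k)|>L\}$. Applying (7) to $f$ and $I_f$ gives $|I_f|\log(en)\le s$. A second application gives
$$
\mathbb E_n[g^2\mathbf 1_{|f|>L}]\le Cs/n\qquad(f,g\in\mathcal F).\tag{8}
$$
The same bound holds for $\mathbb E$, by the sub-Gaussian tail.

The functions $\bar f^4$ and $r^{-3}\psi(r\bar f)\bar g$ are bounded by $L^4$. By (6), their sample means and expectations are Lipschitz in $(f,g,r)$, with constants polynomial in $n$. Hoeffding's inequality on a net of size $n^{Cs}$ shows that the two differ uniformly by at most $CL^4\sqrt{s\log n/n}=o(1)$.

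Splitting at $|f|=L$ and using (8), we obtain
$$
\mathbb E_n|f|^3\le C+Cs^{3/2}/n,\qquad \mathbb E_n\min(r^2f^2,r^4f^4)\le Cr^4+Cr^2s/n.
$$
This proves (b). Finally,
$$
|\psi(rf)g-\psi(r\bar f)\bar g|\le r|fg|\mathbf 1_{|f|>L}+r^3L^3|g|\mathbf 1_{|g|>L}.
$$
By (8), both means of the right side are at most $Crs/n+Cr^3L^3\sqrt{s/n}=o(\omega^2r)$. This proves (c). □

**Lemma 2.** *With high probability:*

*(a) the operator $K-\gamma I$ has norm $o(\rho^{-1/2})$ on $\mathbf 1^\perp$, and hence $\rho\|K\|\to0$;*

*(b) $\langle\theta\cdot x,K(\theta\cdot x)\rangle=\gamma+\theta^TM\theta+o(1)$, uniformly over unit vectors $\theta$.*

**Proof.** We first study the unwhitened matrix $\widetilde K=[n^{-1}\langle\xi_k,\xi_l\rangle]_{k,l}$.

*Step 1: the norm.* By (6), its diagonal entries are $\gamma+O(\varepsilon\sqrt{\log n})=\gamma+o(1)$. If $\gamma\ge\log^3s$, apply (T2) with $d=s^2$ and $\vartheta=\gamma^{-1/2}\log s$. The off-diagonal part then has norm at most
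$$
C\sqrt\gamma\log s=C\rho^{-1/2}\sqrt\varepsilon\log s.
$$
If $\gamma<\log^3s$, apply (T1) to $\xi_k\xi_k^T-\mathbb E\xi\xi^T$, for which $v\le Cns^2$. This gives $\mathbb E\|\widetilde K\|\le C\log^4s$. In both cases, with high probability,
$$
\|\widetilde K-\gamma I\|=o(\rho^{-1/2}).\tag{9}
$$
For a unit $f\perp\mathbf 1$, put $B_f=\mathbb E_n[fxx^T]$ and $\widetilde B_f=\mathbb E_n[fXX^T]$. Their squared Frobenius norms are $\langle f,Kf\rangle$ and $\langle f,\widetilde Kf\rangle$. By (6), these differ by at most $C\sqrt{s/n}\,(1+\|\widetilde K\|)=o(\rho^{-1/2})$. This proves (a).

*Step 2: linear functions before whitening.* Let $A_k=X_k\xi_k^T$, $T=\mathbb EA_k$ and $Z=\sum_k(A_k-T)$. Then $TT^T=M$, and
$$
\frac1{n^2}\sum_{k\ne l}A_kA_l^T=\frac{n-1}{n}M+\frac{n-1}{n^2}(ZT^T+TZ^T)+\frac1{n^2}\sum_{k\ne l}(A_k-T)(A_l-T)^T.
$$
Since $T\xi$ depends only on $Y$, we have $\mathbb E\|ZT^T\|_F^2\le Cns$. The middle term is therefore $o(1)$.

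By decoupling [22, Section 6.1], the last sum has expected norm at most $4\mathbb E\|ZZ'^T\|$, where $Z'$ is an independent copy of $Z$. In (T1), the sum $Z'$ has $v\le Cns^2$, and its maximum term is at most $Cs^{3/2}$. Hence $\mathbb E\|Z'\|\le Cs\sqrt{n\log s}$.

Given $Z'$, the matrix $ZZ'^T$ is the centered sum of the matrices $X_k(Z'\xi_k)^T$. The vector $Z'\xi_k\in\mathbb R^s$ has sub-exponential marginals of size $C\|Z'\|$. Thus $v\le Cns\|Z'\|^2$, and the maximum term is at most $Cs\|Z'\|\log n$. Another use of (T1) yields
$$
n^{-2}\,\mathbb E\|ZZ'^T\|\le C\varepsilon\log s\to0.
$$
Together with the estimate of the diagonal, this gives $\langle\theta\cdot X,(\widetilde K-\gamma I)\theta\cdot X\rangle=\theta^TM\theta+o(1)$. The function $f=\theta\cdot x$ is within $O(\sqrt{s/n})=o(\sqrt\rho)$ of $\theta\cdot X$. So (9) gives
$$
\|\widetilde B_f\|_F^2=\gamma+\theta^TM\theta+o(1).\tag{10}
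$$

*Step 3: whitening.* The comparison in Step 1 is too crude for (b), so we use independence. Lemma 1(b) and Hölder's inequality give $\|\widetilde B_f\|,\|B_f\|\le C$.

Write $x'=(y,N')=(I+P)X-b$. By (6), $\|P\|+|b|\le C\sqrt{s/n}$. Since $P$ has at most $m$ nonzero columns, $\|P\|_F$ obeys the same bound. Therefore $B'_f=\mathbb E_n[fx'x'^T]$ satisfies $\|B'_f-\widetilde B_f\|_F\le C\sqrt{s/n}$. Since $\|\widetilde B_f\|_F=o(\rho^{-1/2})$, Equation (10) also holds for $B'_f$.

With $\Xi=\operatorname{diag}(0,S-I)$,
$$
\|B'_f\|_F^2=\|B_f\|_F^2+2\operatorname{tr}(\Xi B_f^2)+\operatorname{tr}(\Xi B_f\Xi B_f).
$$
The last term has absolute value at most $C(s/n)\|K\|=o(1)$.

Given the $Y_k$, the columns of the residual matrix are independent standard Gaussian vectors in a subspace of dimension $n-m-1$. The two polar factors of such a matrix are independent. Hence $nS$ is Wishart with $n-m-1$ degrees of freedom and is independent of $x_1,\dots,x_n$.

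Condition on $x_1,\dots,x_n$. For a fixed $\theta$, Bernstein's inequality gives, with probability at least $1-2e^{-3s}$,
$$
|\operatorname{tr}(\Xi B_f^2)|\le C\Big(\|B_f\|\,\|B_f\|_F\sqrt{s/n}+\|B_f\|^2s/n+\|B_f\|_F^2/n\Big)=o(1).
$$
This trace is a quadratic form in $\theta$. A $1/4$-net of size $9^s$ therefore makes the bound uniform, which proves (b). □

**Theorem 2.** *Assume the model of Section 2, (5) and $\rho=s^{-1/2}$. Let $\lambda>0$, and let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $\mathcal J$ on $\mathbf 1^\perp$. With high probability, uniformly in $j\le s$,*
$$
\lambda\eta_j=2+\varepsilon+\rho\,(\nu_j+o(1)),
$$
*and every corresponding unit eigenvector has the form $\theta\cdot x+o(\sqrt\rho)$ with $|M\theta-\nu_j\theta|=o(1)$. For $j>s$, $\lambda\eta_j=o(1)$. In particular, under the rule (4), $2\sqrt s\,(r^*-1)\to\nu_1$ in probability.*

**Proof.** On $\mathbf 1^\perp$ we have $\lambda\mathcal J-\varepsilon I=2\Pi_1+V$, where $V=\rho(K-\gamma I)$ has norm $o(\sqrt\rho)$. Weyl's inequality gives the claim for $j>s$. Next,
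$$
2|\langle f^\parallel,Vf^\perp\rangle|\le\|V\|^2\|f^\parallel\|^2+\|f^\perp\|^2.
$$
So $2\Pi_1+V$ lies between two block-diagonal operators. Their first blocks are $(2\pm\|V\|^2)\Pi_1+\Pi_1V\Pi_1$, and their second blocks have norm $1+o(1)$. Lemma 2(b) and the min-max principle give the first $s$ eigenvalues.

Let $f$ be a corresponding unit eigenvector. The $\perp$ part of the eigenvalue equation gives $\|f^\perp\|\le\|V\|$. Its linear part then gives $\Pi_1V\Pi_1f=\rho\nu_j\Pi_1f+o(\rho)$, and Lemma 2(b) completes the proof. □

**Corollary 1.** *In the setting of Theorem 2, suppose that the $q\ge2$ means are affinely independent, and exclude the case $q=2$, $\pi_1=1/2$. Let $f=(f_1,\dots,f_{q-1})$ consist of the leading orthonormal eigenvectors of $\mathcal J$. With high probability, there is an orthogonal matrix $O$ such that*
$$
\mathbb E_n|f-OY|^2=o(1).
$$
*Suppose also that $q$ is known, together with a fixed compact set of nondegenerate mixture parameters containing all orthogonal images of the law of $Y$. Then the sample can be clustered in polynomial time with error tending to the Bayes error.*

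**Proof.** Here $m=q-1$. For the first claim, it suffices by Theorem 2 to show that $\nu_m>0$.

The third moments of $Y$ equal those of its $q$ component means under the weights $\pi$. By affine independence, the linear functions on these means are all the functions on $\{1,\dots,q\}$ with $\pi$-mean zero. If $\nu_m=0$, some nonzero such function $g$ satisfies $\mathbb E_\pi[ghh']=0$ for all such $h,h'$. For $q\ge3$, we can choose $h,h'$ with supports meeting in any one prescribed point, which forces $g=0$. For $q=2$, the equation $\mathbb E_\pi g^3=0$ forces $\pi_1=1/2$.

For the second claim, maximize the likelihood of the points $f(k)\in\mathbb R^{q-1}$ over a $1/n$-net of the compact set. This net has polynomial size. The log-densities have gradients bounded by $C(1+|y|)$, so replacing $f$ by $OY$ changes the average log-likelihood uniformly by $o(1)$. The uniform law of large numbers and identifiability [23] give consistency, up to $O$ and relabeling. The fitted posteriors therefore converge to the true ones. □

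### 3.3. The Limiting Iteration for Two Clusters

In this subsection and the next, $q=c=2$, the means are distinct, and $\pi_1<1/2$. We orient $Y$ so that
$$
Y\sim\pi_1N(m_1,\tau^2)+\pi_2N(m_2,\tau^2),\qquad m_1>|m_2|>0,\quad 0<\tau<1.
$$
Then $\kappa_3=\mathbb EY^3>0$, $\nu_1=\kappa_3^2$ and $\nu_2=0$. Put $\kappa_4=\mathbb EY^4-3$.

Write the first membership as $u=\sigma(z)$, where $\sigma(t)=1/(1+e^{-t})$. Then $4u-2=z-\psi(z)$. For whitened data, suppose that the affine part of $4u-2$ has coefficients $(\bar a,\bar\theta)$. Set $\alpha=\frac12+\frac{\bar a}4$, $\beta=\alpha(1-\alpha)$ and $e=\bar\theta/4$. Then
$$
v_1=\frac e\alpha,\qquad v_2=-\frac e{1-\alpha},\qquad W=I-\frac{ee^T}\beta.
$$
One step of common-covariance EM produces the affine logit with coefficients
$$
H(\bar a,\bar\theta)=\Big(\log\frac\alpha{1-\alpha}-\frac{(1-2\alpha)|e|^2}{2\beta(\beta-|e|^2)},\ \frac e{\beta-|e|^2}\Big).\tag{11}
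$$
By Bessel's inequality, $\beta-|e|^2$ is at least the mean of $u(1-u)$. The population version of this step is
$$
\Phi(a,\theta)=H\big((a,\theta)-\mathbb E[\psi(a+\theta\cdot X)(1,X)]\big).
$$
Write $\theta=(b,w)$, where $b$ is the coefficient of $Y$, and use primes for the image under $\Phi$. Let $a_*+b_*Y$ be the logit of the true posterior.

**Lemma 3.** *The map $\Phi$ induces a map of $(a,b,|w|)$ that does not depend on $s$, and $|w'|\le|w|$. As $r=|(a,\theta)|\to0$,*
$$
a'=a-\frac{\kappa_3b^3}{12}+O(r^5),\qquad b'=b-\frac{\kappa_3ab^2}4-\frac{\kappa_4b^3}{12}+O(r^5).\tag{12}
$$
*The point $(a_*,b_*,0)$ is fixed, and the Jacobian matrix there has spectral radius less than 1.*

**Proof.** Gaussian integration by parts gives $w'=w\,\mathbb E[u(1-u)]/(\beta-|e|^2)$. With rotation invariance, this proves the first sentence. For (12), use $\psi(t)=t^3/12+O(|t|^5)$ and
$$
H(\bar a,\bar\theta)=\Big(\bar a+\frac{\bar a^3}{12}+\frac{\bar a|\bar\theta|^2}4,\ \bar\theta+\frac{\bar a^2+|\bar\theta|^2}4\bar\theta\Big)+O(r^5),
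$$
$$
\mathbb Ez^3=a^3+3a|\theta|^2+\kappa_3b^3,\qquad \mathbb E[z^3Y]=3(a^2+|\theta|^2)b+3\kappa_3ab^2+\kappa_4b^3.
$$

For the last claim we may take $s=2$. The map $\Phi$ is an M-step followed by an E-step. Its Jacobian matrix has the same nonzero eigenvalues as that of the EM map on parameters. At the true parameter, the latter is $I-I_{\rm com}^{-1}I_{\rm obs}$, where $I_{\rm obs}\preceq I_{\rm com}$ are the observed and complete Fisher information matrices [2]. Polynomial multiples of two distinct Gaussian densities are linearly independent, so $I_{\rm obs}\succ0$. All eigenvalues therefore lie in $[0,1)$. □

**Lemma 4.** *Every orbit of $\Phi$ with initial values $a\le0$, $b>0$ and $w=0$ converges to $(a_*,b_*,0)$.*

**Proof.** The orbit is univariate population EM with a common variance.

*Step 1: the quadrant is invariant.* Let $h(t)=\mathbb E\tanh(b(t+\tau g)/2)$ with $g\sim N(0,1)$. This function is odd. Its derivative is a convolution of even, strictly unimodal functions, so $h(t)/t$ strictly decreases for $t>0$. Since $\pi_1m_1=\pi_2|m_2|$ and $m_1>|m_2|$, we get $\mathbb E\tanh(bY/2)<0$. Thus $\alpha\le\mathbb E\sigma(bY)<1/2$. Also $e>0$, and (11) gives $a'<0<b'$.

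*Step 2: compactness.* Each fitted density $p$ has mean 0 and variance 1. It is determined by its weight $\alpha$ and the slope $b$ of its logit, through
$$
d=v_1-v_2=\frac{2b}{1+\sqrt{1+4\beta b^2}},\qquad W=1-\beta d^2.
$$
We use $(\alpha,b)$ as the state. The log-likelihood is nondecreasing and at most $-\frac12\log W-\mathbb E\min_i(Y-v_i)^2/(2W)$. Hence $W$ stays bounded away from 0.

Let $\chi(b)=\log\mathbb Ee^{bY}$. Since $\sigma(a+by)e^{-by}$ decreases in $y$, the next center satisfies
$$
v_1'\le\dot\chi(b)\le m_1+\tau^2b.
$$
We have $b'=v_1'/((1-\alpha')W')$. As $\alpha'\to0$, we have $W'\to1$, because $|e'|\le C\alpha'^{3/4}$. So for small $\alpha'$ we get $b'\le C+2\tau^2b/(1+\tau^2)$. For all other $\alpha'$ we get $b'\le C$, because $v_1'\le\alpha'^{-1/2}$. Hence $b$ stays bounded.

*Step 3: interior limit points.* A limit point with $\alpha,b>0$ is a fixed point, since otherwise EM strictly increases the likelihood. At such a point, if $p_*$ is the density of $Y$, then $p_*-p$ is orthogonal to
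$$
1,\quad u,\quad yu,\quad y,\quad y^2.
$$
A nonzero combination of the first $j$ of these functions has at most $j-1$ real zeros, counted with multiplicity. To see this, multiply by $1+e^{a+by}$ and recall that $P(y)+\widetilde P(y)e^{by}$ has at most $\deg P+\deg\widetilde P+1$ zeros. This settles $2\le j\le4$, and $j=1$ is trivial. If the coefficient of $y^2$ is nonzero, the bound is five. The signs at $\pm\infty$ then agree, so there are at most four zeros.

On the other hand, $p_*-p$ has at most four sign changes. Indeed, factor out convolution with the Gaussian of variance $\min(W,\tau^2)$. The remaining signed measure has a positive or negative part consisting of at most two atoms, and Gaussian convolution does not increase the number of sign changes [24].

If $p_*\ne p$ and there are $j\le4$ sign changes, some combination of the first $j+1$ functions has simple zeros exactly there. Its integral against $p_*-p$ is nonzero, which is a contradiction. So $p=p_*$. By identifiability and Lemma 3, the orbit converges to $(a_*,b_*,0)$.

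*Step 4: the boundary.* It remains to exclude $\alpha_tb_t\to0$. If $Y$ had density $p$, the step would change nothing. Thus, with $k=(u-\alpha)/\beta$,
$$
\frac{\alpha'-\alpha}\beta=\int k\,(p_*-p),\qquad \frac{\beta'd'-\beta d}\beta=\int yk\,(p_*-p).
$$
The moments of $p_*-p$ of orders 0, 1 and 2 vanish, and the third is $\kappa_3+O(b^3)$. At $y=0$, the second and third derivatives of $k$ are $b^2(1-2\alpha+O(b^2))$ and $b^3(1-6\beta+O(b^2))$. For $1\le j\le4$, its $j$th derivative is bounded by $Cb^je^{C|y|}$. Taylor's formula gives, uniformly in $\alpha\in(0,1/2]$,
$$
b'=b+\tfrac12\kappa_3(1-2\alpha)b^2+O(b^3),\qquad \alpha'=\alpha+\tfrac16\kappa_3\beta(1-6\beta)b^3+O(b^4).\tag{13}
$$
For large $C_1$ and small $b_0$, the quantity $b-C_1\alpha$ therefore increases by at least $c_0b^3$ whenever $b\le b_0$. The second expansion supplies the gain when $\alpha\ge1/3$, and the first supplies it when $\alpha\le1/3$.

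Suppose that $b_t\le b_0$ for all large $t$. Then $b_t\to0$ and $\alpha_t$ converges. If its limit is below $1/2$, (13) makes $b_t$ eventually increasing. If its limit is $1/2$, (13) makes $\alpha_t<1/2$ eventually decreasing. Both are impossible, so $b_t>b_0$ infinitely often.

As $\alpha\to0$, uniformly for bounded $b$,
$$
b'\to\dot\chi(b),\qquad \alpha'/\alpha\to e^{\chi(b)-b^2/2}.
$$
The function $\dot\chi(b)-b$ is a logistic function plus an affine function, so it has at most three zeros with multiplicity. It has a double zero at 0, is positive just after 0, and is negative for large $b$. It therefore has exactly one positive zero $b_\infty$, and $\chi(b_\infty)>b_\infty^2/2$.

Take $b_0<b_\infty$. Since $\dot\chi$ is increasing and $\alpha_tb_t\to0$, for large $t$ the inequality $b_t>b_0$ implies $b_{t+1}>b_0$. It follows that $\alpha_t\to0$ and $b_t\to b_\infty$. But then $\alpha_{t+1}/\alpha_t$ has a limit greater than 1, a contradiction. □

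### 3.4. Self-Annealing of the Sample Iteration

Let $\Psi:\mathbb R^n\to\mathbb R^n$ be one step of Algorithm 1, acting on the logits $z$. Near $z=0$ the useful drift is only of order $(\rho+\|z\|^2)\|z\|$. The next lemma controls the errors on this scale.

**Lemma 5.** *Fix $R$. With high probability, the following holds uniformly over $z$ with $r=\|z\|\le R$. Put $\omega^2=\rho+r^2$ and $z^\parallel=a+\theta\cdot x$, with $\theta=(b,w)$. If $\|z^\perp\|\le\omega r$, then $\|\Psi(z)^\perp\|=o(\omega r)$, and $\Psi(z)^\parallel$ has coefficients*
$$
\Phi(a,b,w)+\big(0,\tfrac12\rho\kappa_3^2b,0\big)+o(\omega^2r)+O(\omega\|z^\perp\|).\tag{14}
$$
*Moreover, $\|\Psi(z)-\mathcal Jz\|\le Cr^2$ for every $z$ with $r\le1/n$.*

**Proof.** *Step 1: expansion in $\rho$.* Let $h=z-\psi(z)$ and $h^\parallel=\bar a+\bar\theta\cdot x$. Then $\|h\|\le r$. Markov's inequality gives $\beta-|e|^2\ge\mathbb E_n[u(1-u)]\ge c_0$. Hence $\alpha$, $1-\alpha$ and $W$ are bounded below, and $|v_i|+|1-2\alpha|\le Cr$. Put
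$$
E=F_1-F_2=\frac{Qh}{4\beta}-\frac{(1-2\alpha)ee^T}{\beta^2}.
$$
Since $F_i\preceq I/\alpha_i$, we have $\|E\|\le C$. By Lemma 2(a), $\|E\|_F=o(\rho^{-1/2}r)$. Also,
$$
G_1=W+\rho(1-\alpha)E,\qquad G_2=W-\rho\alpha E,\qquad \|G_i^{-1}-I\|\le C\omega^2.
$$
With $\phi(G)=\log\det G+\operatorname{tr}G^{-1}$, we can write
$$
\begin{aligned}
\ell_2-\ell_1={}&Q^*(G_2^{-1}-G_1^{-1})+2(G_1^{-1}v_1-G_2^{-1}v_2)\cdot x\\
&+[\phi(G_2)-\phi(G_1)]+[v_2^TG_2^{-1}v_2-v_1^TG_1^{-1}v_1].
\end{aligned}
$$
We estimate the four terms in turn.

1. Since $G_2^{-1}-G_1^{-1}=\rho G_2^{-1}EG_1^{-1}$, the first is $\rho Kh+O(\rho(1+\|K\|)\omega^2r)$.
2. Since $(1-\alpha)v_1+\alpha v_2=(1-2\alpha)e/\beta=O(r^2)$, replacing both $G_i$ by $W$ in the second costs $O(\rho r^2+\rho^2r)$.
3. Since $\nabla\phi(G)=G^{-2}(G-I)$, the third is $O((r^2+\rho\|E\|_F)\rho\|E\|_F)$.
4. Replacing both $G_i$ by $W$ in the fourth costs $O(\rho r^2)$.

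Each error is $o(\omega^2r)$, because $\rho r^2\le\sqrt\rho\,\omega^2r$. Regard $H=H(\bar a,\bar\theta)$ as an affine function of $x$, and put $L=H-\log\frac\alpha{1-\alpha}=\bar\theta\cdot x+O(r^3)$. Since $2/\lambda=1-\varepsilon/\lambda$,
$$
\Psi(z)=H-\frac\varepsilon\lambda L+\frac\rho\lambda Kh+o(\omega^2r).\tag{15}
$$
If we use $\rho\|E\|\le\rho\|E\|_F\le r$ in place of $\|E\|\le C$, all four errors are $O(r^2)$. Since $\|\psi(z)\|\le nr^3$, this also proves the last assertion.

*Step 2: the nonlinear term.* Lemma 1(b) gives
$$
\|\psi(z)\|\le\|\psi(z^\parallel)\|+\|z^\perp\|\le C\omega r.
$$
Pointwise, $|\psi(z)-\psi(z^\parallel)|\le|z^\perp|\sqrt{h_0}$, where $h_0=\min(1,(|z^\parallel|+|z^\perp|)^4)$. By Lemma 1(b), $\mathbb E_nh_0\le C\omega^2r^2\le C\omega^4$. Testing against unit affine functions and using Lemma 1(a), we obtain
$$
\|(\psi(z)-\psi(z^\parallel))^\parallel\|\le C\omega\|z^\perp\|.
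$$
The map $(a,\theta)\mapsto\mathbb E[\psi(a+\theta\cdot X)(1,X)]$ has size $O(r^3)$ and derivative $O(r^2)$. Passing between the coordinates $x$ and $X$ therefore costs $o(r^3)$. Lemma 1(c) now gives
$$
(\bar a,\bar\theta)=(a,\theta)-\mathbb E[\psi(a+\theta\cdot X)(1,X)]+o(\omega^2r)+O(\omega\|z^\perp\|).\tag{16}
$$
The map $H$ is Lipschitz on the ball $\{\beta-|e|^2\ge c_0\}$. So $H(\bar a,\bar\theta)$ equals $\Phi(a,\theta)$ up to the same errors.

*Step 3: cancellation.* By Step 2, both $L$ and $\Pi_1h$ equal $\theta\cdot x+O(\omega^2r)$, while $h-\Pi_0h=\theta\cdot x+O(\omega r)$. Write
$$
\rho Kh=\varepsilon(h-\Pi_0h)+\rho(K-\gamma I)(h-\Pi_0h).
$$
By Lemma 2, the $\perp$ part of this is $o(\omega r)$, and its affine part is
$$
\varepsilon\,\theta\cdot x+\rho\kappa_3^2b\,y+o(\omega^2r).
$$
In (15), the term $\varepsilon\,\theta\cdot x$ cancels against $\varepsilon L$ up to $o(\omega^2r)$. This leaves (14). □

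**Theorem 3.** *Consider two Gaussian components with an arbitrary common covariance $\Sigma\succ0$, fixed unequal weights and a fixed positive Mahalanobis distance. Assume (5), and run Algorithm 1 with $c=2$ and $0<\delta\le n^{-8}$. Let $u^*_{ik}$ be the true posterior probabilities. There is a constant $C$ such that, with high probability and after relabeling,*
$$
\sup_{t\ge C\sqrt s\log(1/\delta)}\ \frac1n\sum_{k=1}^n\big(u^{(t)}_{1k}-u^*_{1k}\big)^2=o(1).
$$
*Uniformly over these $t$, the misclassified fraction tends to the Bayes error, and, in the original coordinates,*
$$
|\alpha_i-\pi_i|+|\Sigma^{-1/2}(v_i-\mu_i)|+\|\Sigma^{-1/2}G_i\Sigma^{-1/2}-I\|=o(1).
$$

**Proof.** We work on the events of the preceding results. Let $r$, $\omega$ and $(a,b,w)$ refer to the current logit vector $z$.

*Phase 1: alignment.* Let $f_1$ be the leading unit eigenvector of $\mathcal J$. By Theorem 2, its eigenvalue is $1+\rho(\kappa_3^2/2+o(1))$, and all other eigenvalues lie in $[0,1+o(\rho)]$. We may take $f_1=y+o(1)$, with $\|f_1^\perp\|=o(\sqrt\rho)$.

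Put $p=|\langle z,f_1\rangle|$ and $\Theta=\|z-\langle z,f_1\rangle f_1\|/p$. The initial vector is Gaussian and independent of the data. With high probability, it has $r\le2\delta$ and $p\ge\delta/n$, so $\Theta\le2n$.

While $r\le n^{-3}$ and $\Theta\le2n$, Lemma 5 bounds the nonlinear remainder by $Cn^{-2}p$. Hence
$$
p'\ge p,\qquad \Theta'\le\big(1-\tfrac13\kappa_3^2\rho\big)\Theta+Cn^{-2},\qquad r'\le\big(1+\tfrac23\kappa_3^2\rho\big)r.
$$
Up to time $t_0=\lceil6\log n/(\kappa_3^2\rho)\rceil$ we have $r\le4\delta n^4\le n^{-3}$, so these inequalities remain valid. At time $t_0$, $\Theta=O(1/n)$. Exchanging the labels changes the sign of $z$. We may thus assume that at this time
$$
r\ge\delta/n,\qquad b=(1+o(1))r,\qquad |a|+|w|=o(r),\qquad \|z^\perp\|=o(\sqrt\rho\,r).
$$

*Phase 2: growth to a fixed size.* Choose $D\ge2$ with $D\kappa_3\ge|\kappa_4|+12$, and put $\Lambda=b-Da$. Let $\iota\to0$ slowly enough to dominate all the $o(1)$ terms above. We claim that, for a small constant $r_0$, each step with $r\le r_0$ preserves the conditions
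$$
\Lambda>0,\qquad a\ge-Db,\qquad \max(a,|w|)\le\sqrt\iota\,\Lambda,\qquad \|z^\perp\|\le\iota\omega r.\tag{17}
$$
They hold at time $t_0$. They imply that $b$, $\Lambda$ and $r$ are comparable. Lemmas 3 and 5 give
$$
\begin{aligned}
a'&=a-\tfrac1{12}\kappa_3b^3+O(r^5+\iota\omega^2r),\\
b'&=b+\tfrac12\rho\kappa_3^2b-\tfrac14\kappa_3ab^2-\tfrac1{12}\kappa_4b^3+O(r^5+\iota\omega^2r),\\
|w'|&\le|w|+O(\iota\omega^2r).
\end{aligned}
$$
By the choice of $D$, for small $r_0$ and large $s$,
$$
\Lambda'-\Lambda\ge c_0\omega^2r.\tag{18}
$$
Both $a$ and $|w|$ increase by at most $O(\iota\omega^2r)$. So (18) preserves the first and third conditions.

For the second condition, suppose first that $a\le-Db/2$. Then $a+Db$ increases by at least
$$
\tfrac12D\rho\kappa_3^2b+\Big(\frac{D^2\kappa_3}8-\frac{D|\kappa_4|+\kappa_3}{12}\Big)b^3-O(r^5+\iota\omega^2r)>0.
$$
If $a>-Db/2$, then $a+Db>Db/2$, and a change of size $O(\omega^2r)$ leaves it positive. The fourth condition follows from Lemma 5, since $r/2\le r'\le2r$. This proves the claim.

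By (18), $\Lambda$ grows by a factor of at least $1+c_0\rho$ per step. Thus $r$ first exceeds $r_0$ at a time $t_1\le C\sqrt s\log(1/\delta)$. At that time $\|z^\perp\|=o(1)$, and $(a,b,|w|)$ is within $o(1)$ of the fixed compact set
$$
\mathcal K=\{(a,b,0):-Db\le a\le0,\ c_0r_0\le b\le2r_0\}.
$$

*Phase 3: convergence.* By Lemmas 3 and 4, $\mathcal K$ lies in the basin of $(a_*,b_*,0)$. Near this point, the three-dimensional map $\Phi$ is a contraction in a suitable norm. By compactness, all orbits from $\mathcal K$ enter that neighborhood within a fixed number of steps. They stay away from 0 and inside a ball of some radius $R-1$.

Apply Lemma 5 with this $R$. By induction, the sample iteration keeps $\|z^\perp\|=o(1)$ and follows the three-dimensional map with an error of $o(1)$ per step. It therefore enters the same neighborhood. The contraction then keeps it there forever, and after $\sqrt s$ further steps it is within $o(1)$ of the fixed point.

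Since $\|y-Y\|=o(1)$ and $\sigma$ is Lipschitz, the claim about memberships follows. The true logit has no atom at 0, so the law of large numbers gives the claim about the error rate. Finally, the population M-step at the true posterior returns the true parameters. Equations (6) and (16), together with $G_i=W+O(\rho)$, give the parameter estimates. □

### 3.5. The Exponent of the Sample Size

By Theorem 2, $r^*$ distinguishes any mixture with $M\ne0$ from a single Gaussian under (5). Low-degree polynomials cannot do this with a smaller exponent.

**Theorem 4.** *Let $\mathbb P_0$ be the law of $n$ independent $N(0,I_s)$ vectors. Let $\mathbb P_1$ be the law of $(OX_1,\dots,OX_n)$, where $O$ is a uniformly random orthogonal matrix. If $D\ge1$ and $n=o((s/D)^{3/2})$, then*
$$
\sup\{|\mathbb E_1f|:\ \deg f\le D,\ \mathbb E_0f=0,\ \mathbb E_0f^2=1\}\to0.
$$

**Proof.** Let $h_j$ be the expectation of the normalized Hermite tensor of order $j$ of $X$. It is supported on the first $m$ coordinates, and $h_1=h_2=0$. The components of $Y$ have a positive definite covariance at most $I$. Hence the density ratio of $Y$ to $N(0,I_m)$ is square integrable, and $|h_j|\le C$.

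Let $O'$ be an independent copy of $O$, and let $B$ be the leading $m\times m$ block of $O^TO'$. By Parseval's identity, the square of the supremum is
$$
\sum_{1\le j_1+\dots+j_n\le D}\mathbb E\prod_{k=1}^n\langle O^{\otimes j_k}h_{j_k},O'^{\otimes j_k}h_{j_k}\rangle.
$$
A term of total degree $d$ is at most $C^d\,\mathbb E\|B\|^d\le(C'd/s)^{d/2}$. It vanishes unless every nonzero $j_k$ is at least 3, which leaves at most $2^dn^{d/3}$ terms. The sum is therefore at most $\sum_{d\ge3}(Cn^{1/3}\sqrt{D/s})^d\to0$. □

## 4. Examples

Both examples are analytic.

**Example 1.** For two components at Mahalanobis distance $\Delta$,
$$
\kappa_3=\frac{\pi_1\pi_2(\pi_2-\pi_1)\Delta^3}{(1+\pi_1\pi_2\Delta^2)^{3/2}}.
$$
Theorem 3 applies for every $\Delta>0$ and $\pi_1\ne\pi_2$. With $\delta=n^{-8}$, it needs $O(\sqrt s\log s)$ iterations.

**Example 2.** Take $q$ equally weighted components at mutual Mahalanobis distance $\Delta$. In each discriminant direction, the means account for the fraction $\Delta^2/(2q+\Delta^2)$ of the variance. A direct calculation gives
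$$
\nu_1=\dots=\nu_{q-1}=(q-2)\Big(\frac{\Delta^2}{2q+\Delta^2}\Big)^3.
$$
Corollary 1 applies for every $q\ge3$. The signal vanishes at $q=2$, which is the case conjectured in [13] to need about $s^2$ samples.

## 5. Discussion

### 5.1. Discussion of $\rho$

Shrinkage gives the informative direction a spectral advantage of order $\rho$. The proof needs this to exceed the nonlinear sampling error $s/n$. It also needs the influence of a point on its own covariance, $\rho s^2/n$, to be small. The window $s/n\ll\rho\ll n/s^2$ is nonempty exactly when $n\gg s^{3/2}$, and $s^{-1/2}$ is its geometric midpoint.

### 5.2. Discussion of $\lambda$

By Theorem 2, even a single Gaussian has $\lambda\eta_1=2+\varepsilon+o(\rho)$. When $n\ll s^2$, the criterion $r^*>1$ therefore holds at $\lambda=2$ for data without clusters. The rule (4) removes this common term, in the manner of the reaction correction of mean-field theory [25]. The criterion of [6] then takes the form that $2\sqrt s\,(r^*-1)$ stays bounded away from zero.

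### 5.3. Discussion of the Self-Annealing Property

Theorem 3 is limited to two components and to a start very close to the coincident result. It shows that the iterates remain in a vanishing neighborhood of the truth, without asserting convergence to an exact sample fixed point. For more components, Corollary 1 uses the eigenvectors and a separate low-dimensional fit. Theorem 4 concerns polynomial tests and is not a lower bound for all efficient algorithms.

## 6. Conclusions

For common-covariance Gaussian mixtures of fixed geometry, Jacobian matrix analysis leads to the rule $\rho=s^{-1/2}$, $\lambda=2+s^{3/2}/n$. With this rule and $s^{3/2}\log^3s$ samples, KLFCM with shrinkage self-anneals from a small random perturbation on two unequally weighted components at any fixed positive separation. Its Jacobian matrix identifies the discriminant subspace of every such mixture with affinely independent means, except the balanced pair. Whether a single nonlinear run recovers three or more components at this sample size remains open.

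## References

1. Ichihashi, H.; Miyagishi, K.; Honda, K. Fuzzy c-means clustering with regularization by K-L information. In *Proc. 10th IEEE Int. Conf. Fuzzy Systems*, 2001; pp. 924–927.
2. Dempster, A.P.; Laird, N.M.; Rubin, D.B. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* **1977**, *39*, 1–38.
3. Ueda, N.; Nakano, R. Deterministic annealing EM algorithm. *Neural Netw.* **1998**, *11*, 271–282.
4. Rose, K.; Gurewitz, E.; Fox, G.C. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* **1990**, *65*, 945–948.
5. Yu, J.; Chaomurilige, C.; Yang, M.S. On convergence and parameter selection of the EM and DA-EM algorithms for Gaussian mixtures. *Pattern Recognit.* **2018**, *77*, 188–203.
6. Chaomurilige. How KLFCM works—Convergence and parameter analysis for KLFCM clustering algorithm. *Mathematics* **2023**, *11*, 2285.
7. Xu, J.; Hsu, D.; Maleki, A. Global analysis of expectation maximization for mixtures of two Gaussians. In *Proc. NeurIPS*, 2016.
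8. Wu, Y.; Zhou, H.H. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935.
9. Weinberger, N.; Bresler, G. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. arXiv:2103.15653.
10. Zhou, M.; Xu, W.; Fazel, M.; Du, S.S. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
11. Balanov, A.; Bendory, T. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
12. Brubaker, S.C.; Vempala, S. Isotropic PCA and affine-invariant clustering. In *Proc. FOCS*, 2008.
13. Davis, D.; Díaz, M.; Wang, K. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
14. Lederman, R.R.; Silva-Sánchez, D.; Chen, Z.; Mordant, G.; Balanov, A.; Bendory, T. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
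15. Friedman, J.H. Regularized discriminant analysis. *J. Am. Stat. Assoc.* **1989**, *84*, 165–175.
16. Loperfido, N. Skewness and the linear discriminant function. *Stat. Probab. Lett.* **2013**, *83*, 93–99.
17. Hopkins, S.B.; Shi, J.; Steurer, D. Tensor principal component analysis via sum-of-squares proofs. In *Proc. COLT*, 2015.
18. Dudeja, R.; Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Stat.* **2024**, *52*, 131–156.
19. Mao, C.; Wein, A.S. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
20. Tropp, J.A. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*; Birkhäuser, 2016.
21. Adamczak, R.; Litvak, A.E.; Pajor, A.; Tomczak-Jaegermann, N. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.* **2011**, *34*, 61–88; arXiv:0904.4723.
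22. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018.
23. Yakowitz, S.J.; Spragins, J.D. On the identifiability of finite mixtures. *Ann. Math. Stat.* **1968**, *39*, 209–214.
24. Karlin, S. *Total Positivity*; Stanford University Press, 1968.
25. Thouless, D.J.; Anderson, P.W.; Palmer, R.G. Solution of "Solvable model of a spin glass". *Philos. Mag.* **1977**, *35*, 593–601.
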